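\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}} \def\E{\mathbf{E}}
\def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\HH{\mathbf{H}} \def\I{\mathbf{I}}
\def\S{\mathbf{S}} \def\T{\mathbf{T}} \def\U{\mathbf{U}} \def\V{\mathbf{V}}
\def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}} \def\0{\mathbf{0}}
\def\ba{\mathbf{a}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bw{\mathbf{w}}
\def\cR{\mathcal{R}} \def\cC{\mathcal{C}}
\def\blambda{\boldsymbol{\lambda}}
\def\fpen{f_{\text{pen}}}
\def\SolSpace{\mathbb{S}_{\hat{\X}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Uniqueness for Linked Matrix Decompositions}
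\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrices that share rows or columns are often modeled as a sum of low-rank modules, each confined to a submatrix. A theorem of Lock (2024) states that the sum determines the modules, provided that they minimize a weighted singular value penalty and satisfy two linear independence conditions. We give a short proof, based on a rank-one perturbation and the choice of one extremal module. It covers every convex penalty of the stated form, which is the class presupposed by the original argument. It also covers arbitrary positive weights whenever the matrix being decomposed is a penalized least squares fit. Some such qualification is unavoidable: a $6\times 6$ example shows that the statement is false if both the weights and the matrix are arbitrary. The argument also gives uniqueness, for a given fit, of fixed points of the empirical Bayes algorithm that motivated the theorem.
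\end{abstract}

\section{Introduction}
\label{intro}

When several kinds of measurement are taken on several groups of samples, the result is a grid of matrices linked by their rows and columns. A common analysis splits the signal in this grid into low-rank parts, some shared widely and others specific to a few of the matrices. The parts are interpreted one at a time, so it matters whether a different split could explain the same signal equally well.

For matrices linked in one dimension, the usual way to remove this ambiguity is to impose orthogonality, as in JIVE \citep{lock2013}, AJIVE \citep{feng2018}, SLIDE \citep{gaynanova2019} and DIVAS \citep{prothero2024}. For matrices linked in both dimensions, the BIDIFAC method \citep{park2020} relies instead on a nuclear norm penalty, and \citet{lock2022} stated that this penalty and linear independence together identify the decomposition. \citet[Theorem~8]{lock2024} extended the statement to weighted sums of singular values, in order to include an empirical variational Bayes method, EV-BIDIFAC.

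These last two papers contain the only earlier proofs that we know of, and they follow the same plan. Convexity shows that the penalty is additive on corresponding modules of two minimizers. From this it is inferred that the modules have the same singular vectors, and the singular values are then matched component by component. The middle inference is not valid in general (Section~\ref{single}), and convexity holds only for non-increasing weights.

In this article we give a proof that does not compare singular vectors at all. It has two steps. First, corresponding modules of two minimizers cannot send a vector to opposite non-zero vectors, because shrinking both in that direction would be an improvement. Second, among the modules on which two decompositions differ, an extremal one has the same column space in both, and the first step then forces equality. We also show by example that the hypothesis on the weights in \citet{lock2024} cannot be taken literally, and we recover the intended conclusion for EV-BIDIFAC.

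\section{Notation and Setting}
\label{notation}

Matrices are real and are written in bold uppercase, and vectors in bold lowercase. The column space of $\S$ is $\col(\S)$, its Frobenius norm is $\|\S\|_F$, and its singular values are $d_1(\S)\geq d_2(\S)\geq\cdots$. A compact singular value decomposition (SVD) keeps only the positive singular values. For $\S: m\times n$ and a weight vector $\blambda$ of length $H=\min(m,n)$, put
\[P_{\blambda}(\S)=\sum_{r=1}^H \blambda[r]\,d_r(\S).\]

We work with $M\times N$ matrices whose rows are divided into $I$ row sets and whose columns are divided into $J$ column sets. Thus $\X$ has blocks $\X_{ij}: M_i\times N_j$, and $\X_{\bullet j}: M\times N_j$ consists of the columns in set $j$. For a vector $\bu$ or matrix $\U$ with $M$ rows, $\bu_i$ or $\U_i$ is the part in row set $i$. For $\V$ with $N$ rows, $\V_j$ is the part indexed by column set $j$.

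\section{Single-matrix results}
\label{single}

We begin with two known results, Propositions~\ref{prop:weyl} and~\ref{prop:convex}.

\begin{proposition}
\label{prop:weyl}
If $\S\S^T-\Y\Y^T$ is positive semidefinite, or if $\Y$ is a submatrix of $\S$, then $d_r(\Y)\leq d_r(\S)$ for all $r$. For any $\S$ and $\Y$ of the same size, $|d_r(\S)-d_r(\Y)|\leq d_1(\S-\Y)\leq\|\S-\Y\|_F$.
\end{proposition}

\begin{proposition}
\label{prop:convex}
$P_{\blambda}$ is convex if and only if $\blambda[1]\geq\cdots\geq\blambda[H]\geq 0$.
\end{proposition}

Proposition~\ref{prop:weyl} consists of the Weyl and interlacing inequalities \citep[Sections~4.3 and~7.3]{horn2013}. For Proposition~\ref{prop:convex} see \citet{chen2013}. Our proofs use only its ``if'' part, which holds because $P_{\blambda}$ is then a non-negative combination of the Ky Fan norms $d_1+\cdots+d_r$.

The next result says that shrinking a matrix along one direction lowers the penalty at a linear rate, whatever the order of the weights.

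\begin{proposition}
\label{prop:shrink}
Let $\blambda$ have positive entries, and let $\bv$ be a unit vector with $\S\bv\neq\0$. There is a $c>0$ such that $P_{\blambda}(\S-t\S\bv\bv^T)\leq P_{\blambda}(\S)-ct$ for $0\leq t\leq 1$.
\end{proposition}

\begin{proof}
For $\Y=\S-t\S\bv\bv^T$ we have $\S\S^T-\Y\Y^T=(2t-t^2)(\S\bv)(\S\bv)^T$. Hence $d_r(\Y)\leq d_r(\S)$ for all $r$, and taking traces gives
\[t\|\S\bv\|^2\;\leq\;\sum_r\left(d_r(\S)^2-d_r(\Y)^2\right)\;\leq\;\frac{2d_1(\S)}{\min_r\blambda[r]}\left(P_{\blambda}(\S)-P_{\blambda}(\Y)\right).\qedhere\]
\end{proof}

Proposition~\ref{prop:shrink} takes the place of the step in the earlier proofs asserting that two matrices with additive nuclear norms can be written as $\A=\U\D\V^T$ and $\B=\U\tilde{\D}\V^T$, with the same singular vectors. That assertion fails for
\[\A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \B=\begin{bmatrix}1&1\\1&1\end{bmatrix}.\]
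These matrices are positive semidefinite, so their nuclear norms add, but $\A\B^T$ is not symmetric. What is true is that such matrices share a polar factor; compare \citet{thompson1979}. We will not need that fact either.

\section{Bidimensional linked matrix factorization}
\label{linked}

We use the framework of \citet{lock2022} and \citet{lock2024}, with index sets in place of their indicator matrices. Fix $K$ distinct pairs $(\cR_k,\cC_k)$ of non-empty sets $\cR_k\subseteq\{1,\dots,I\}$ and $\cC_k\subseteq\{1,\dots,J\}$. A \emph{decomposition} is a family $\{\S^{(k)}\}_{k=1}^K$ of $M\times N$ matrices, called \emph{modules}, such that $\S^{(k)}_{ij}=\0$ unless $i\in\cR_k$ and $j\in\cC_k$. Its penalty is
\[\fpen(\{\S^{(k)}\})=\sum_{k=1}^K P_{\blambda_k}(\S^{(k)}),\]
where $P_{\blambda_k}$ is evaluated on the submatrix given by $\cR_k$ and $\cC_k$. We call $\hat{\X}$ a \emph{penalized least squares fit} if, for some data $\X$, it is the sum of a decomposition that minimizes
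\begin{equation}
\label{obj}
\frac12\Big\|\X-\sum_{k=1}^K\S^{(k)}\Big\|_F^2+\fpen(\{\S^{(k)}\}).
\end{equation}
BIDIFAC is the case in which each $\blambda_k$ is constant.

The estimation algorithms update one module at a time. Let $[\Y]_k$ denote $\Y$ with all blocks outside module $k$ set to zero. Let $\eta_k$ be a function with
\begin{equation}
\label{eta}
\eta_k(0)=0\quad\text{and}\quad 0\leq\eta_k(d)<d\ \text{ for } d>0,
\end{equation}
and let it act on a matrix through the singular values. A decomposition is a \emph{fixed point} for the data $\X$ if
\begin{equation}
\label{fixed}
\S^{(k)}=\eta_k\Big(\Big[\X-\sum_{l\neq k}\S^{(l)}\Big]_k\Big)\quad\text{for } k=1,\dots,K.
\end{equation}
EV-BIDIFAC iterates~\eqref{fixed} on data scaled to unit noise variance, using the empirical variational Bayes rule \citep{nakajima2013} given in \citet[Theorem~6]{lock2024}. For a module of size $m\times n$, this rule is zero below a threshold that is at least $\sqrt m+\sqrt n$, and otherwise
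\[\eta_k(d)=\frac{d^2-m-n+\sqrt{(d^2-m-n)^2-4mn}}{2d}\leq d-\frac{m+n}{d}.\]
It therefore satisfies~\eqref{eta}.

\section{Uniqueness}
\label{uniqueness}

Write $\SolSpace$ for the set of decompositions with sum $\hat{\X}$. For $\{\S^{(k)}\}\in\SolSpace$ with compact SVDs $\S^{(k)}=\U^{(k)}\D^{(k)}\V^{(k)T}$, the properties considered by \citet{lock2024} are as follows.
\begin{enumerate}
\item No member of $\SolSpace$ has a smaller value of $\fpen$.
\item For each $i$, the columns of the matrices $\U_i^{(k)}$ with $i\in\cR_k$, taken together, are linearly independent.
\item For each $j$, the columns of the matrices $\V_j^{(k)}$ with $j\in\cC_k$, taken together, are linearly independent.
\end{enumerate}

\begin{theorem}
\label{thm:ident}
Let all weights be positive, and suppose that
\begin{enumerate}
\item[(a)] each $\blambda_k$ is non-increasing, with $\hat{\X}$ arbitrary; or
\item[(b)] $\hat{\X}$ is a penalized least squares fit, with the weights in any order.
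\end{enumerate}
Then at most one member of $\SolSpace$ has properties 1, 2 and 3.
\end{theorem}

Appendix~\ref{p1} contains the proof. Its use of an average of two minimizers in case~(a) comes from \citet{lock2022}. Its description of shared structure by intersections of subspaces is a bidimensional version of an idea found in \citet{feng2018}, \citet{yi2023} and \citet[Theorem~1]{prothero2024}.

The statement in \citet{lock2024} asks only that the weights be non-zero, although its proof invokes the convexity of $P_{\blambda}$. By Proposition~\ref{prop:convex}, case~(a) is exactly the case of non-zero weights and convex $P_{\blambda_k}$. It includes the theorem of \citet{lock2022}. Case~(b) removes convexity for the approximations that the penalty itself produces. We do not prove the statement without either qualification, because it is false.

\begin{proposition}
\label{prop:counter}
There are positive non-decreasing weights and a $6\times6$ matrix $\hat{\X}$, with $I=J=2$, such that two different members of $\SolSpace$ have properties 1, 2 and 3.
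\end{proposition}

The example is constructed in Appendix~\ref{p2}. Increasing weights are the relevant ones for EV-BIDIFAC, which shrinks larger singular values less. Nevertheless, the proof of Theorem~\ref{thm:ident} adapts to that method in a few lines, as shown in Appendix~\ref{p3}.

\begin{proposition}
\label{prop:ev}
Fix $\X$, $\hat{\X}$ and functions $\eta_k$ satisfying~\eqref{eta}. At most one member of $\SolSpace$ is a fixed point for $\X$ and has properties 2 and 3.
\end{proposition}

\section{Conclusion and discussion}

The proof separates the roles of the hypotheses. Linear independence identifies certain sums of column spaces (Lemma~\ref{lem}), with no reference to a penalty. Optimality is needed only to exclude cancellation between the two versions of a module, which is condition~\eqref{nocancel} below. Any estimator that guarantees this condition inherits the uniqueness result.

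Like the original theorem, these results compare decompositions that have the same sum and that both satisfy properties 2 and 3. They do not say that a non-convex procedure has a unique fit $\hat{\X}$. Conditions for that would be a useful complement.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:ident}}
\label{p1}

One lemma is needed.

\begin{lemma}
\label{lem}
Let $\{\S^{(l)}\}$ have sum $\Y$ and properties 2 and 3. Then the sum of the spaces $\col(\S^{(l)})$ is direct, and for each $k$,
\begin{equation}
\label{spaces}
\Big\{\bu\in\bigcap_{j\in\cC_k}\col(\Y_{\bullet j}) : \bu_i=\0\text{ for all } i\notin\cR_k\Big\}
=\bigoplus_{l:\;\cR_l\subseteq\cR_k,\;\cC_l\supseteq\cC_k}\col(\S^{(l)}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bu=\sum_l\bu^{(l)}$ with $\bu^{(l)}\in\col(\S^{(l)})$. By property 2,
\begin{equation}
\label{rows}
\bu_i=\0\quad\Longleftrightarrow\quad \bu^{(l)}=\0\text{ for every } l \text{ with } i\in\cR_l .
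\end{equation}
Since no $\cR_l$ is empty, the sum is direct. Next, $\Y_{\bullet j}=\sum_{l:\,j\in\cC_l}\U^{(l)}\D^{(l)}\V_j^{(l)T}$, so property 3 gives $\col(\Y_{\bullet j})=\bigoplus_{l:\,j\in\cC_l}\col(\S^{(l)})$. Intersecting over $j\in\cC_k$ keeps the summands with $\cC_l\supseteq\cC_k$. By~\eqref{rows}, requiring $\bu_i=\0$ for $i\notin\cR_k$ then keeps those with $\cR_l\subseteq\cR_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Let $\{\A^{(k)}\}$ and $\{\B^{(k)}\}$ in $\SolSpace$ have properties 1, 2 and 3.

\medskip
\noindent\emph{Step 1: no cancellation.} We claim that for all $k$ and $\bv$,
\begin{equation}
\label{nocancel}
(\A^{(k)}+\B^{(k)})\bv=\0\quad\Longrightarrow\quad\A^{(k)}\bv=\B^{(k)}\bv=\0 .
\end{equation}
Suppose instead that $\A^{(k)}\bv=-\B^{(k)}\bv=\ba\neq\0$. We may take $\bv$ to be a unit vector supported on the column sets in $\cC_k$. For $0<t\leq1$, replace $\A^{(k)}$ by $\A^{(k)}-t\ba\bv^T$ and $\B^{(k)}$ by $\B^{(k)}+t\ba\bv^T$. This gives two decompositions with sums $\hat{\X}\mp t\ba\bv^T$. By Proposition~\ref{prop:shrink}, each penalty falls by at least $ct$, where $c>0$ does not depend on $t$.

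In case~(a), the average of the new decompositions lies in $\SolSpace$, and by convexity its penalty is below the minimum. This is a contradiction. In case~(b), property 1 implies that both original decompositions minimize~\eqref{obj}. The changes to their residuals are opposite, so the sum of their two objective values changes by at most $t^2\|\ba\|^2-2ct$. This is negative for small $t$, again a contradiction.

\medskip
\noindent\emph{Step 2: an extremal module.} Discard every index $k$ with $\A^{(k)}=\B^{(k)}$. The two families that remain have a common sum $\Y$, and they still have properties 2 and 3. Suppose that some index remains, and choose a remaining $k$ that minimizes $|\cR_k|-|\cC_k|$. The right side of~\eqref{spaces} then has only the term $l=k$, while the left side is the same for both families. Hence
\[\col(\A^{(k)})=\col(\B^{(k)})\subseteq\col(\Y).\]
Given any $\bv$, we can therefore choose $\bw$ with $\Y\bw=\frac12(\A^{(k)}+\B^{(k)})\bv$. The vector $\Y\bw=\sum_l\A^{(l)}\bw$ lies in $\col(\A^{(k)})$, and the sum of the column spaces is direct, so $\A^{(k)}\bw=\Y\bw$. Likewise $\B^{(k)}\bw=\Y\bw$. Thus $(\A^{(k)}+\B^{(k)})(\bv-\bw)=\0$, and~\eqref{nocancel} gives
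\[\A^{(k)}\bv=\A^{(k)}\bw=\B^{(k)}\bw=\B^{(k)}\bv .\]
So $\A^{(k)}=\B^{(k)}$, although $k$ was not discarded. This contradiction completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{p2}

Take $M_1=N_1=4$ and $M_2=N_2=2$. There are two modules, with $(\cR_1,\cC_1)=(\{1\},\{1,2\})$ and $(\cR_2,\cC_2)=(\{1,2\},\{1\})$, and the weights are $\blambda_1=\blambda_2=(1,2,400,400)$. In $2\times2$ blocks, with $\I$ the identity and $\T$ arbitrary, put
\[\hat{\X}=\left[\begin{array}{cc|c}2\I&\I&\I\\ \I&\0&\0\\ \hline \I&\0&\0\end{array}\right],\quad
\A_\T=\left[\begin{array}{cc|c}\I+\T&\I&\I\\ \0&\0&\0\\ \hline \0&\0&\0\end{array}\right],\quad
\B_\T=\left[\begin{array}{cc|c}\I-\T&\0&\0\\ \I&\0&\0\\ \hline \I&\0&\0\end{array}\right].\]
Then $(\A_\T,\B_\T)\in\SolSpace$, and both modules have rank $2$.

Every such pair has properties 2 and 3. Indeed, property 2 does not depend on the bases chosen for the column spaces, so we may use the last two columns of $\A_\T$ and the first two of $\B_\T$. The matrices to be checked are then $\left[\begin{smallmatrix}\I&\I-\T\\ \0&\I\end{smallmatrix}\right]$ for $i=1$ and $\I$ for $i=2$, and both are non-singular. Property 3 follows in the same way after transposing.

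The penalty of the pair is
\[g(\T)=p(\I+\T)+p(\I-\T),\qquad p(\Y)=\sqrt{2+d_1(\Y)^2}+2\sqrt{2+d_2(\Y)^2}.\]
In particular,
\begin{equation}
\label{even}
g(-\T)=g(\T)\qquad\text{and}\qquad g\left(\diag(\tfrac12,-\tfrac12)\right)=6+\sqrt{17}<6\sqrt3=g(\0)<11 .
\end{equation}

Since $\fpen$ is continuous with bounded sublevel sets, it has a minimizer $(\A,\B)$ over $\SolSpace$. We show by a standard exact penalty argument that this minimizer is one of the pairs above. Like every member of $\SolSpace$, it can be written as
\[\A=\A_\T+\boldsymbol{\Delta},\qquad \B=\B_\T-\boldsymbol{\Delta},\qquad
\boldsymbol{\Delta}=\left[\begin{array}{cc|c}\0&\G&\0\\ \F&\HH&\0\\ \hline \0&\0&\0\end{array}\right].\]
Up to sign, each entry of $\F$ or $\HH$ is a $3\times3$ minor of $\A$: take its row and column together with rows $1,2$ and columns $5,6$. Similarly, each entry of $\G$ is, up to sign, a $3\times3$ minor of $\B$, using rows $5,6$ and columns $1,2$. By Proposition~\ref{prop:weyl}, a $3\times3$ minor of a matrix is at most $d_1d_2d_3$ in absolute value. For both $\A$ and $\B$, \eqref{even} gives $d_1+2d_2<11$, and hence $d_1d_2<16$.

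Put $\delta=d_3(\A)+d_3(\B)$. The twelve entries of $\F$, $\G$ and $\HH$ are at most $16\delta$ in absolute value, so $\|\boldsymbol{\Delta}\|_F\leq64\delta$. Passing from $(\A,\B)$ to $(\A_\T,\B_\T)$ raises each of the first two singular values of each module by at most $64\delta$, and it makes the others zero. Therefore
\[g(\T)\leq\fpen(\A,\B)+2(1+2)\cdot64\delta-400\delta=\fpen(\A,\B)-16\delta .\]
Minimality forces $\delta=0$, so $(\A,\B)=(\A_\T,\B_\T)$. By~\eqref{even}, $\T\neq\0$, and $(\A_{-\T},\B_{-\T})$ is a different minimizer. Both have properties 1, 2 and 3. \qed

\subsection{Proof of Proposition~\ref{prop:ev}}
\label{p3}

Put $\E=[\X-\hat{\X}]_k$. For a fixed point $\{\S^{(l)}\}\in\SolSpace$, equation~\eqref{fixed} reads $\S^{(k)}=\eta_k(\E+\S^{(k)})$. Let $\E+\S^{(k)}$ have singular values $d_r$ and right singular vectors $\mathbf{q}_r$. Then for every $\bv$,
\[(\E\bv)^T\S^{(k)}\bv=\sum_r\big(d_r-\eta_k(d_r)\big)\,\eta_k(d_r)\,(\mathbf{q}_r^T\bv)^2,\]
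and by~\eqref{eta} this is positive whenever $\S^{(k)}\bv\neq\0$. Two fixed points $\{\A^{(l)}\}$ and $\{\B^{(l)}\}$ in $\SolSpace$ have the same $\E$, so $\A^{(k)}\bv=-\B^{(k)}\bv\neq\0$ is impossible. This proves~\eqref{nocancel}. Step 2 of Appendix~\ref{p1} uses only~\eqref{nocancel} and properties 2 and 3, so it applies unchanged. \qed

\end{document}
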